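# The number of factors in the likelihood of a skew-normal graphical model

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Capitanio, Azzalini & Stanghellini (2003) obtained a parameter based factorization of the likelihood of an extended skew-normal graphical model, when the graph is decomposable and the shape vector is supported on a given clique. This paper determines how far that likelihood can be factorized, for an arbitrary undirected graph and under arbitrary changes of parameters. The location vector and the truncation parameter are taken to be unrestricted. In every factorization, one factor carries the skewing function together with the location and scale parameters of the variables that may enter it. The number of the other factors, and their dimensions, are exactly those obtainable from ordered partitions of the vertices with complete boundaries. For $k$ variables and a shape vector supported on a given non-empty complete set $C$, there are at most $k-|C|+1$ factors, and the bound is attained if and only if the graph is decomposable. If the clique supporting the shape vector is left unspecified, the likelihood does not factorize at all.

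Key words: collapsibility, decomposable graph, exponential family, graphical models, parameter based factorization, skew-normal distribution

## 1. Introduction

Much of the convenience of graphical models comes from likelihoods that split into factors with variation independent parameters. Each factor can then be maximized, and used for inference, on its own. Cox & Wermuth (1999) call such a factorization parameter based. The usual way to find one is to write a density as a product of marginal and conditional densities, but the definition allows any change of parameters and any form of the factors.

The present paper studies these factorizations for the extended skew-normal density

$$f(y)=\phi_k(y-\xi;\Omega)\,\Phi\{\alpha_0+\alpha^{\mathrm T}\omega^{-1}(y-\xi)\}/\Phi(\tau),\qquad y\in\mathbb R^k. \tag{1}$$

Here $\phi_k(\cdot\,;\Omega)$ is the $N_k(0,\Omega)$ density, $\Phi$ is the standard normal distribution function, $\omega$ is the diagonal matrix with entries $\Omega_{vv}^{1/2}$, and $\alpha_0=\tau(1+\alpha^{\mathrm T}\omega^{-1}\Omega\omega^{-1}\alpha)^{1/2}$. The case $\tau=0$ is the distribution of Azzalini & Dalla Valle (1996) and Azzalini & Capitanio (1999).

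Capitanio *et al.* (2003) showed that (1) is Markov with respect to a graph precisely when $\Omega^{-1}$ vanishes at the missing edges and the support of $\alpha$ is complete. Their final result, proposition 9, assumes that the graph is decomposable and that $\alpha$ vanishes outside a given clique. It gives a parameter based factorization with one factor for each clique, all but one of them Gaussian. This leaves open what happens on other graphs, whether a better parametrization gives more factors, and whether the skew-normal factor can itself be split.

We answer these questions for every graph, with $\xi$ and $\tau$ unrestricted. Call an ordered partition of the vertices *perfect* if the earlier neighbours of each block form a complete set. Our main result, proposition 6, shows that the largest number of factors equals the largest number of blocks in a perfect partition whose first block contains all the vertices at which $\alpha$ may be non-zero. It also gives all possible dimensions of the Gaussian factors, and shows that the skew-normal part cannot be divided. No smoothness or measurability of the parametrization is assumed.

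The closest earlier work concerns factorizations of a prescribed form. Frydenberg & Lauritzen (1989) and Frydenberg (1990) studied decomposition and collapsibility in graphical interaction models, and the existence half of our result follows easily from their ideas. Cox & Wermuth (1999) give conditions on a graph for an analysis to split into analyses of subsets of the variables. Barndorff-Nielsen (1978) treats the general notion under the name L-independence, as well as cuts, which are the factorizations into the marginal density of a statistic and a conditional density; see also Barndorff-Nielsen & Koudou (1995). Zareifard *et al.* (2016) construct a different skewed model, again on decomposable graphs. The contribution here is the converse half, which covers factorizations of any form. As far as we know, it is new for Gaussian graphical models too.

Section 2 defines the models and constructs the factorizations. Section 3 proves the converse for Gaussian models. Section 4 transfers it to (1) and draws the consequences for particular graphs and for estimation. Two analytic tools are placed in the appendix.

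## 2. The models and their factorizations

### 2.1. Definition and simple properties

Let $\mathcal G=(V,E)$ be an undirected graph with $k$ vertices; our terminology is that of Lauritzen (1996, ch. 2). Denote by $\mathcal L_{\mathcal G}$ the space of symmetric matrices that vanish at all pairs of distinct non-adjacent vertices, and by $\mathcal L_{\mathcal G}^+$ its positive definite part. The Gaussian model $\mathcal N(\mathcal G)$ consists of the densities $\phi_k(y-\xi;\Omega)$ with $\xi\in\mathbb R^k$ and $\Omega^{-1}\in\mathcal L^+_{\mathcal G}$.

Let $\mathcal C$ be a non-empty family of non-empty complete sets, with union $U$. The model $\mathcal S(\mathcal G,\mathcal C)$ consists of the densities (1) with $\xi\in\mathbb R^k$, $\Omega^{-1}\in\mathcal L^+_{\mathcal G}$, $\tau\in\mathbb R$, and $\alpha$ supported within some member of $\mathcal C$. A single clique of a decomposable graph gives the model of proposition 9 of Capitanio *et al.* (2003). The family of all cliques gives all densities (1) that are Markov with respect to $\mathcal G$.

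With $\eta=\omega^{-1}\alpha$, we rewrite (1) as

$$f(y)=\phi_k(y-\xi;\Omega)\frac{\Phi\{\ell(y)\}}{\Phi(\tau_\ell)},\qquad \ell(y)=a+\eta^{\mathrm T}y,\qquad \tau_\ell=\frac{a+\eta^{\mathrm T}\xi}{(1+\eta^{\mathrm T}\Omega\eta)^{1/2}}. \tag{2}$$

We call $\ell$ the *skewing function*, and put $\ell=0$ when $\alpha=0$. The components $\xi$, $\Omega$ and $\ell$ vary independently. They are determined by $f$, because of the following lemma, which is proved in the appendix.

**Lemma 1**
*Let $\ell_1,\dots,\ell_n$ be distinct non-constant affine functions on $\mathbb R^k$, and let $c_1,\dots,c_n$ be integers. If $\sum c_i\log\Phi(\ell_i)$ is a polynomial, then every $c_i$ is zero.*

### 2.2. Parameter based factorizations

A *factorization of order $r$* of a family of positive continuous densities is a map $\theta\mapsto f_\theta$, from a product of arbitrary sets $\Theta_1\times\dots\times\Theta_r$ onto the family, such that

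$$f_\theta(y)=L_1(\theta_1;y)\cdots L_r(\theta_r;y)\qquad\text{for all }\theta\text{ and }y.$$

Two values of $\theta_j$ that give the same function $L_j$ are identified, and each $\Theta_j$ is then required to have at least two elements. Using the likelihood of an independent sample gives the same notion, as one sees by making all observations equal.

The map $\theta\mapsto f_\theta$ is automatically one-to-one. Indeed, suppose that $f_\theta=f_{\theta'}$, and put $g=L_j(\theta_j';\cdot)/L_j(\theta_j;\cdot)$. Both $f_\theta g$ and $f_{\theta}/g$ belong to the family, so $g$ and $1/g$ have expectation one under $f_\theta$. This forces $g=1$.

For any base point $\theta^0$ we have

$$f_\theta/f_{\theta^0}=\prod_{j=1}^r f_{(\theta_j,\theta^0_{-j})}/f_{\theta^0}. \tag{3}$$

Factorizations need not come from cuts, even in exponential families. The sphero-conical coordinates

$$\{\tfrac12(1-x)(1+z),\ xz,\ \tfrac12(1+x)(1-z)\},\qquad 0<x,z<1,$$

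parametrize all positive distributions on three points and factorize their likelihood. Yet no cell probability depends on only one of $x$ and $z$. Results on collapsibility therefore do not by themselves limit the number of factors.

### 2.3. Perfect partitions

Let $(T_1,\dots,T_s)$ be an ordered partition of $V$ into non-empty blocks. For $i\ge2$, let $S_i$ be the set of vertices in earlier blocks that have a neighbour in $T_i$. The partition is *perfect* if every $S_i$ is complete, possibly empty, and it is *rooted at $U$* if $U\subseteq T_1$. Write $m(T_i)$ for the number of edges that lie within $T_i$ or join $T_i$ to $S_i$, and put

$$d(T_i)=2|T_i|+m(T_i).$$

**Proposition 1**
*Every perfect partition rooted at $U$ gives a factorization of $\mathcal S(\mathcal G,\mathcal C)$ of order $s$, namely*

$$f=f_{T_1}\prod_{i=2}^s f_{T_i\mid S_i}.$$

*The first factor is a density of type (1). For $i\ge2$, the $i$th factor is a Gaussian regression with $d(T_i)$ parameters.*

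*Proof.* Consider first $\mathcal N(\mathcal G)$, and put $K=\Omega^{-1}$, $h=K\xi$, $T=T_s$ and $A=V\setminus T$. The law of $Y_T$ given $Y_A$ has parameters $(h_T,K_{TT},K_{TA})$, with $d(T)$ free entries. The law of $Y_A$ has mean $\xi_A$ and concentration matrix $K_{AA}-K_{AT}K_{TT}^{-1}K_{TA}$.

The subtracted term is supported on $S_s\times S_s$, and $S_s$ is complete. Hence the marginal law ranges over the whole Gaussian model of the subgraph on $A$, whatever the conditional parameters are. Induction gives a factorization of $\mathcal N(\mathcal G)$, as in Frydenberg (1990).

Finally, $\Phi(\ell)/\Phi(\tau_\ell)$ involves only $y_{T_1}$, $\xi_{T_1}$, $\Omega_{T_1T_1}$ and $\ell$. It is absorbed in the first factor. ∎

## 3. Gaussian graphical models

In this section we start from an arbitrary factorization of a Gaussian model and show that

(i) it is necessarily analytic;
(ii) for centred variables, it splits the concentration matrix into positive semidefinite parts whose ranks add up to the number of variables;
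(iii) it can be deformed into a factorization that is unaffected by changes of scale;
(iv) a factorization of the latter kind comes from a perfect partition.

The facts about semialgebraic functions that we use are collected in the appendix.

### 3.1. Some preliminary results

Let $\mathcal L$ be a linear space of symmetric matrices whose positive definite part $\mathcal L^+$ is non-empty. Write $\mathcal N_0(\mathcal L)$ for the centred normal densities with concentration matrix in $\mathcal L^+$.

Both $\mathcal N(\mathcal G)$ and $\mathcal N_0(\mathcal L)$ are regular exponential families

$$p_\nu(y)=\exp\{\langle\nu,b(y)\rangle-\psi(\nu)\},\qquad \nu\in\mathcal D,$$

with $\nu=(K,h)$ and $\nu=K$, respectively. The mean map $\nabla\psi$ is rational, and it is an analytic diffeomorphism of $\mathcal D$ onto an open convex set $\mathcal M$ (Barndorff-Nielsen, 1978, ch. 9).

Take a factorization of either family; in this subsection a set $\Theta_j$ may have a single element. Fix a base point $\nu_0$, and identify $\Theta_j$ with the set $\mathcal E_j$ of differences $\nu-\nu_0$ obtained by changing $\theta_j$ alone. By (3), the map $(u_1,\dots,u_r)\mapsto\nu_0+\sum u_j$ is a bijection of $\prod\mathcal E_j$ onto $\mathcal D$. Denote its inverse by $(e_1,\dots,e_r)$. Again by (3),

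$$\psi(\nu)-\psi(\nu_0)=\sum_j\psi_j\{e_j(\nu)\},\qquad\text{where }\psi_j(u)=\psi(\nu_0+u)-\psi(\nu_0). \tag{4}$$

**Lemma 2**

(i) *The point $e_j(\nu)$ is the unique maximizer of $\langle u,\nabla\psi(\nu)\rangle-\psi_j(u)$ over $u\in\mathcal E_j$.*

(ii) *The image of $\nu_0+\mathcal E_j$ under $\nabla\psi$ is the intersection of $\mathcal M$ with an affine subspace. Thus $\mathcal E_j$ is a connected semialgebraic analytic manifold, of dimension $d_j$ say.*

(iii) *The maps $e_j$ are analytic and semialgebraic. The tangent spaces $\mathcal V_j(\nu)$ of $\mathcal E_j$ at $e_j(\nu)$ decompose the parameter space orthogonally with respect to $\nabla^2\psi(\nu)$. The derivative of $e_j$ is the orthogonal projection onto $\mathcal V_j(\nu)$.*

*Proof.* For $\mu=\nabla\psi(\nu)$, the function $\langle\nu',\mu\rangle-\psi(\nu')$ has its unique maximum at $\nu'=\nu$. By (4) the maximization separates, which proves (i).

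Let $F_j(\mu)$ be the maximum in (i), and regard $e_j$ as a function of $\mu$. Then $F_j$ is convex on $\mathcal M$, and $e_j$ is a subgradient of it. The sum of the $F_j$ differs from the convex conjugate of $\psi$ by an affine function, so it is differentiable. Two subgradients of one $F_j$ at a point would give two subgradients of the sum. Hence each $F_j$ is differentiable, and its gradient $e_j$ is continuous (Rockafellar, 1970, sect. 25). It follows that $\mathcal M$ is homeomorphic to $\prod\mathcal E_j$.

By (i), the level set $\{e_j=u\}$ equals $\{\mu:F_j(\mu)\le\langle u,\mu\rangle-\psi_j(u)\}$, which is convex. Therefore

$$\mathcal M_j=\{\mu:e_i=0\text{ for all }i\ne j\}=\nabla\psi(\nu_0+\mathcal E_j)$$

is convex and closed in $\mathcal M$. The convex set $\prod\mathcal M_j$ is homeomorphic to the open set $\mathcal M$. By invariance of domain, the dimensions of the $\mathcal M_j$ add up to that of $\mathcal M$, and each $\mathcal M_j$ is open in its affine hull. So $\mathcal M_j$ is open and closed in the intersection of that hull with $\mathcal M$. This intersection is connected, which proves (ii).

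Differentiating (4) along $\mathcal E_i$ and along $\mathcal E_j$, for $i\ne j$, shows that their tangent spaces are orthogonal. The sum map is therefore an analytic diffeomorphism. Its graph is semialgebraic, and (iii) follows. ∎

The resulting pair of orthogonal flat foliations is a familiar picture in information geometry (Amari & Nagaoka, 2000). The lemma derives it without regularity assumptions.

For $\mathcal N_0(\mathcal L)$, the inner product in (iii) is proportional to $\operatorname{tr}(K^{-1}XK^{-1}Z)$. Let $\pi$ be the projection onto $\mathcal L$ that is orthogonal for $\operatorname{tr}(XZ)$, so that $\nabla\psi(K)=-\frac12\pi(K^{-1})$. If the base point is the identity matrix $I$, part (ii) says that, for $K\in\mathcal L^+$,

$$K-I\in\mathcal E_j\iff\pi(K^{-1})-I\in\mathcal V_j(I). \tag{5}$$

### 3.2. Splitting the concentration matrix

Given a factorization of $\mathcal N_0(\mathcal L)$, let $K_j(K)$ be the component of $K$ in $\mathcal V_j(K)$.

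**Proposition 2**
*The matrix $K_j(K)$ is positive semidefinite, with constant rank $p_j=\operatorname{tr}\{K^{-1}K_j(K)\}\ge1$. The difference $K_j-e_j$ is constant, and $K_j(cK)=cK_j(K)$ for $c>0$. If $I\in\mathcal L$, then $P_j=K_j(I)$ is an orthogonal projection and, with $Q_j=I-P_j$,*

$$Q_jXQ_j=0\qquad\text{for all }X\in\mathcal V_j(I). \tag{6}$$

*Proof.* A linear change of variables brings any given $K$ to $I$, which we take as base point. Merge all factors except the $j$th, and let $\mathcal V=\mathcal V_j(I)$ and $\mathcal W$ be the two tangent spaces. Write $P=P_j$ and $Q=Q_j$, and let $X^\perp=X-\pi(X)$.

Let $A$ and $B$ be increments of $K$ belonging to the two factors. Equation (4) reads

$$\det(I+A+B)=\det(I+A)\det(I+B).$$

Put $\tilde X=I-(I+A)^{-1}$ and $\tilde Z=I-(I+B)^{-1}$. Since $I+A+B=(I+A)(I-\tilde X\tilde Z)(I+B)$, we obtain

$$\det(I-\tilde X\tilde Z)=1.$$

Fix $X\in\mathcal V$ and $Z\in\mathcal W$. By (5), for small real $x$ and $z$ we can choose $A$ and $B$ analytically so that $\pi(\tilde X)=xX$ and $\pi(\tilde Z)=zZ$. Because $A=\tilde X+\tilde X^2+\cdots$ lies in $\mathcal L$,

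$$\tilde X=xX-x^2(X^2)^\perp+O(x^3),$$

and the same holds for $\tilde Z$. The coefficient of $x^2z^2$ in $\log\det(I-\tilde X\tilde Z)$ must vanish, which gives

$$\operatorname{tr}(XZXZ)+2\operatorname{tr}\{(X^2)^\perp(Z^2)^\perp\}=0. \tag{7}$$

Apply (7) to $X=P$ and $Z=Q=I-P$. These matrices commute, and $(Q^2)^\perp=(P^2)^\perp$. Hence

$$\|PQ\|^2+2\|(P^2)^\perp\|^2=0$$

in the Frobenius norm. Thus $P$ and $Q$ are complementary orthogonal projections, and $(P^2)^\perp=(Q^2)^\perp=0$. Applying (7) with $Z=Q$, and then with $X=P$, we find

$$QXQ=0\quad(X\in\mathcal V),\qquad PZP=0\quad(Z\in\mathcal W).$$

This proves (6). It also shows that $P\neq0$, because $\mathcal V\ne0$. At a general point, $K_j(K)$ is therefore positive semidefinite with rank $\operatorname{tr}\{K^{-1}K_j(K)\}$. This integer is continuous in $K$, hence constant.

Now move from $I$ in a direction $Z\in\mathcal W$, keeping $e_j$ fixed. The space $\mathcal V$ does not change, and $K_j\in\mathcal V$ satisfies

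$$\operatorname{tr}(K^{-1}K_jK^{-1}X)=\operatorname{tr}(K^{-1}X)\qquad(X\in\mathcal V).$$

Its derivative $\dot P\in\mathcal V$ consequently satisfies

$$\operatorname{tr}(\dot PX)=\operatorname{tr}\{(ZP+PZ-Z)X\}=-\operatorname{tr}(QZQX)=0,$$

so that $\dot P=0$. By symmetry, $K-K_j$ has zero derivative along $\mathcal V$. Therefore $K_j$ and $e_j$ have the same derivative everywhere. In particular, the derivative of $K_j$ at $K$ in the direction $K$ is $K_j(K)$, which is Euler's condition for homogeneity. ∎

### 3.3. Rescaling the variables

From now on $\mathcal L=\mathcal L_{\mathcal G}$. Put $\delta_j(K)=\det\{K_j(K)+I-K_j(I)\}$. By proposition 2 and (4), the maps $K_j:\mathcal L^+\to\mathcal L$ have the following properties.

**(F1)** They are positive semidefinite and homogeneous of degree one, their sum is $K$, and $\operatorname{tr}\{K^{-1}K_j(K)\}=p_j\ge1$.

**(F2)** For any $M_1,\dots,M_r\in\mathcal L^+$, the matrix $M=\sum K_j(M_j)$ is positive definite, $K_j(M)=K_j(M_j)$, and $\det M=\prod\delta_j(M_j)$.

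Conversely, maps with these properties define a factorization of order $r$, with $\Theta_j=K_j(\mathcal L^+)$. By Euler's identity, they are the maps that section 3.2 attaches to it.

The first factor determines the variance of $Y_v$ for every $v\in U$ exactly when

**(F3)** in (F2), $(M^{-1})_{vv}=(M_1^{-1})_{vv}$ for all $v\in U$.

Call a factorization *equivariant* if $K_j(DKD)=DK_j(K)D$ for every positive diagonal matrix $D$. Passing to a fixed point of a group action is a standard device in algebraic geometry; Draisma *et al.* (2006) use it for spaces of nilpotent matrices. Here it takes the following form.

**Proposition 3**
*For every factorization of $\mathcal N_0(\mathcal L_{\mathcal G})$ satisfying (F3), there is an equivariant factorization that satisfies (F3) and has the same order and the same dimensions $d_1,\dots,d_r$.*

*Proof.* Fix a vertex $v$. Let $D_t$ be the diagonal matrix with $t>0$ in position $v$ and ones elsewhere. Rescaling $Y_v$ gives a new factorization, with maps

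$$K_j^t(K)=D_t^{-1}K_j(D_tKD_t)D_t^{-1},$$

and these satisfy (F1)–(F3).

For fixed $K$, the matrix $K_j^t(K)$ is semialgebraic in $t$ and lies between $0$ and $K$. It therefore has a limit $K_j^\infty(K)$ as $t\to\infty$. The derivative of $K_j^t$ at $K$ is an orthogonal projection for an inner product that does not depend on $t$. So the maps are locally Lipschitz, uniformly in $t$, and the convergence is locally uniform.

Each $\delta_j^t(K)$ is at most $\det(K+I)$, and their product is $\det K$. Hence each is bounded away from zero as $t\to\infty$. The matrices $\sum K_j^t(M_j)$ thus converge to a positive definite matrix, and (F1)–(F3) pass to the limit.

The divergence of the vector field $K_j^t$ is the rank $d_j$ of its derivative. Divergences converge in the sense of distributions, so the limiting factorization, which is analytic by lemma 2, also has dimensions $d_j$.

Since $D_tD_{t'}=D_{tt'}$, the limit is equivariant under every $D_t$. Repeat the construction for each vertex in turn. Diagonal matrices commute, so equivariance gained at one step is kept at the later ones. ∎

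### 3.4. Equivariant factorizations

**Proposition 4**
*Suppose that $U$ contains a vertex adjacent to all other vertices. Consider an equivariant factorization of $\mathcal N_0(\mathcal L_{\mathcal G})$ of order $r$ that satisfies (F3). Then there are a perfect partition $(T_1,\dots,T_s)$ rooted at $U$, and a division of $\{1,\dots,s\}$ into non-empty groups $J_1,\dots,J_r$ with $1\in J_1$, such that*

$$d_j=\sum_{i\in J_j}\{|T_i|+m(T_i)\},\qquad j\ge2.$$

*Proof.* Write $\mathcal V_j=\mathcal V_j(I)$.

*Step 1: each vertex and each edge belongs to one factor.* For diagonal $\Delta$, differentiate $K_j(e^{2x\Delta})=e^{x\Delta}P_je^{x\Delta}$ at $x=0$. The component of $2\Delta$ in $\mathcal V_j$ is $\Delta P_j+P_j\Delta$. It is orthogonal to the remainder $\Delta Q_j+Q_j\Delta$, and the inner product of the two is $2\|P_j\Delta Q_j\|^2$. So $P_j$ commutes with all diagonal matrices. It is therefore the coordinate projection onto a non-empty set $B_j$, and the classes $B_1,\dots,B_r$ partition $V$.

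The space $\mathcal V_j(K)$ depends only on $K_j(K)$, and $\mathcal V_j(D^2)=D\mathcal V_jD$. If $D$ equals one on $B_j$, then $K_j(D^2)=P_j$, so $X\mapsto DXD$ preserves $\mathcal V_j$. If $D$ equals one outside $B_j$, this map preserves every other $\mathcal V_i$. Being self-adjoint, it then preserves $\mathcal V_j$ as well.

Thus $\mathcal V_j$ is invariant under all positive diagonal $D$. The symmetric matrix units of $\mathcal L_{\mathcal G}$, one for each vertex and each edge, are multiplied by the distinct characters $D_{uu}D_{vv}$. Hence each of them lies in exactly one $\mathcal V_j$, and we say that the vertex or edge is *assigned* to $j$.

By (6), a vertex is assigned to its own class, and an edge to the class of one of its ends. For an edge between different classes, write $u\to v$ if it is assigned to the class of $v$.

*Step 2: an acyclic relation.* The matrix $K_j(K)$ is positive semidefinite of rank $|B_j|$, and $K_j(K)+Q_j$ is positive definite. Listing $B_j$ first, we can therefore write

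$$K_j(K)=(I,\,-\beta_j)^{\mathrm T}H_j\,(I,\,-\beta_j),$$

where $H_j$ is positive definite and $\beta_j$ has rows indexed by $B_j$ and columns by $V\setminus B_j$. Then $\delta_j(K)=\det H_j$. Assemble the $\beta_j$ into a square matrix $\beta=\beta(K)$ whose diagonal blocks are zero.

Let $\Lambda$ be a positive diagonal matrix, and let $\Lambda_j$ agree with $\Lambda$ on $B_j$ and with $I$ elsewhere. By equivariance, replacing $K$ by $M_j=\Lambda_j^{-1}K\Lambda_j^{-1}$ multiplies $\beta_j$ on the left by the $B_j$ block of $\Lambda$. With these $M_j$, the matrix $M$ in (F2) is

$$(I-\Lambda\beta)^{\mathrm T}\operatorname{diag}\{H_1(M_1),\dots,H_r(M_r)\}(I-\Lambda\beta).$$

The determinant identity in (F2) gives $\det(I-\Lambda\beta)^2=1$. This is a polynomial identity in $\Lambda$, so all principal minors of $\beta$ vanish.

The directed graph of the non-zero entries of $\beta$ is then acyclic, because the principal minor on a shortest cycle would consist of a single non-zero term. As $\beta$ is analytic in $K$, all its entries that are not identically zero are non-zero at a common point. Hence these entries also form an acyclic graph.

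Next let $x_0,\dots,x_n$ be an induced path all of whose edges are assigned to $j$. Define $\Sigma$ by $\Sigma_{x_ax_b}=2^{-|a-b|}$ on the path, and let it agree with $I$ elsewhere. Then $K=\Sigma^{-1}$ lies in $\mathcal L^+$, and $\pi(\Sigma)-I\in\mathcal V_j$. By (5), $K=K_j(K)+Q_j$. Inverting this matrix gives

$$\Sigma_{V\setminus B_j,\,V\setminus B_j}=I,\qquad \Sigma_{B_j,\,V\setminus B_j}=\beta_j(K).$$

Since $\Sigma_{x_0x_n}\ne0$, the first equality yields the following property.

**(P)** There is no induced path $u,v_1,\dots,v_n,u'$, with $n\ge1$, such that the $v_i$ lie in one class, $u$ and $u'$ lie outside that class, $u\to v_1$ and $u'\to v_n$.

Write $u\Rightarrow v$ if there is an induced path $u,v_1,\dots,v_n=v$ such that $u\to v_1$ and the $v_i$ lie in one class. By the second equality, $u\Rightarrow v$ implies that $\beta_{vu}$ is not identically zero. So the relation $\Rightarrow$ is acyclic.

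Define the *level* of $v$ as the largest length of a chain of relations $\Rightarrow$ ending at $v$. Since $u\to v$ implies $u\Rightarrow v$, an edge between different classes joins different levels and points to the higher one. In particular, a connected set of vertices of equal level lies within one class.

*Step 3: the root.* Let $v\in U$. If $v\in B_j$ with $j\ne1$, then $I$ and $I+P_j$ have the same first component but give $Y_v$ different variances. This contradicts (F3), so $v\in B_1$.

Under the concentration matrix $K_1(K)+cQ_1$, the variance of $Y_v$ is

$$(H_1^{-1})_{vv}+c^{-1}\sum_u\beta_{vu}^2.$$

By (F3) it does not depend on $c>0$. Hence row $v$ of $\beta$ vanishes identically, and $v$ has level zero.

Let $T_1$ be the set of vertices of level zero. It contains $U$, and so contains a vertex adjacent to all others. It is therefore connected, and $T_1\subseteq B_1$.

*Step 4: complete boundaries.* Let $T\subseteq B_j$ be a connected component of the set of vertices of level $l\ge1$. We show that its neighbours of lower level are pairwise adjacent.

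Choose $w$ of level $l-1$ such that $w\Rightarrow v$ for some $v\in T$, and put $W=\{v\in B_j:w\Rightarrow v\}$. All vertices of $W$ have level at least $l$, and $W\cup\{w\}$ is connected. We need two observations.

(a) *If $x\in B_j\setminus W$ has a neighbour in $W$, then $x\to w$.* Take an induced path witnessing that this neighbour is in $W$. If $x$ were not adjacent to $w$, we could follow the path to its first vertex adjacent to $x$ and conclude that $x\in W$. So $x$ is adjacent to $w$, and $w\to x$ is excluded because $x\notin W$.

Such an $x$ has level below $l-1$. Since $T$ is connected, it follows that $T\subseteq W$. Every lower neighbour $u\in B_j$ of $T$ therefore satisfies $u\to w$.

(b) *A lower neighbour $u\notin B_j$ of $T$ either equals $w$ or is adjacent to $w$.* Otherwise, take a shortest path from $w$ to $u$ with interior in $W$. It is induced, and both its end edges point inwards because of the levels. This contradicts (P).

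Now suppose that two lower neighbours $u$ and $u'$ of $T$ are not adjacent, and join them by an induced path with interior in $T$.

If neither is in $B_j$, this path contradicts (P). If both are in $B_j$, then $u\to w$ and $u'\to w$, which also contradicts (P).

It remains to consider $u\in B_j$ and $u'\notin B_j$. The path shows that $u'\Rightarrow u$. Since $u\to w$, we have $u'\ne w$, and so $u'$ is adjacent to $w$ by (b). If $u'$ and $w$ are in different classes, then $u'\to w$, because the level of $u'$ is at most $l-1$. The path $u,w,u'$ then contradicts (P). If they are in the same class, that path gives $u\Rightarrow u'$, which contradicts acyclicity.

*Step 5: the partition.* After $T_1$, list the connected components of the other level sets in order of non-decreasing level. Components of equal level are not adjacent, so step 4 shows that the partition is perfect.

Put $J_j=\{i:T_i\subseteq B_j\}$. Every edge is assigned to the class of its later end. Counting the vertices and edges assigned to $j$ gives the formula for $d_j$. ∎

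### 3.5. Unrestricted means

**Proposition 5**
*Let $U\subseteq V$ be non-empty. Consider a factorization of $\mathcal N(\mathcal G)$ of order $r$ in which $\theta_1$ determines the mean and variance of $Y_v$ for every $v\in U$. Then there are a perfect partition $(T_1,\dots,T_s)$ rooted at $U$, and a division of $\{1,\dots,s\}$ into non-empty groups $J_1,\dots,J_r$ with $1\in J_1$, such that*

$$d_j=\sum_{i\in J_j}d(T_i),\qquad j\ge2. \tag{8}$$

*Proof.* Up to a constant, $2\psi=h^{\mathrm T}K^{-1}h-\log\det K$. We first show that each of these two terms is additive in $\theta_1,\dots,\theta_r$. For a function $g$ on $\mathcal D$, define its defect from additivity on $\prod\mathcal E_j$ as

$$g\Big(\nu_0+\sum u_j\Big)-g(\nu_0)-\sum_j\{g(\nu_0+u_j)-g(\nu_0)\}.$$

By (4), $h^{\mathrm T}K^{-1}h$ and $\log\det K$ have the same defect $\chi$. The first expression shows that $\chi$ is semialgebraic, and the second that $e^\chi$ is semialgebraic. The exponential function is not semialgebraic on any interval, and $\prod\mathcal E_j$ is connected. Hence $\chi$ is constant, and so zero.

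Let $\mathcal G^*$ be $\mathcal G$ with a new vertex $0$ joined to all others. The formula

$$K^*=\begin{pmatrix}\kappa+h^{\mathrm T}K^{-1}h&-h^{\mathrm T}\\-h&K\end{pmatrix},\qquad\kappa>0,$$

is a bijection from the triples $(\kappa,K,h)$ onto $\mathcal L^+_{\mathcal G^*}$, and $\det K^*=\kappa\det K$. Both $K^*$ and $\log\det K^*$ are additive in $(\kappa,\theta_1),\theta_2,\dots,\theta_r$. We thus have a factorization of $\mathcal N_0(\mathcal L_{\mathcal G^*})$ of order $r$, with the same $d_j$ for $j\ge2$.

The diagonal entries of $(K^*)^{-1}$ are $1/\kappa$ and $\Omega_{vv}+\xi_v^2/\kappa$. So (F3) holds for $U\cup\{0\}$.

Apply propositions 3 and 4 to $\mathcal G^*$, and delete the vertex $0$ from the first block. What remains is a perfect partition of $\mathcal G$ rooted at $U$. For $i\geq 2$, the block $T_i$ loses $|T_i|$ edges to the vertex $0$, and this gives (8). ∎

## 4. Factorizations of the skew-normal likelihood

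### 4.1. The main result

**Proposition 6**
*Let $\mathcal G$ be any graph, and let $\mathcal C$ be a non-empty family of non-empty complete sets, with union $U$. In every factorization of $\mathcal S(\mathcal G,\mathcal C)$ of order $r$, the factors can be numbered so that the following statements hold.*

(i) *The component $\theta_1$ determines the skewing function $\ell$, and it determines $\xi_C$ and $\Omega_{CC}$ for every $C\in\mathcal C$.*

(ii) *For $j\ge2$, a change of $\theta_j$ multiplies the density by the exponential of a polynomial of degree at most two. The coefficients of these polynomials identify $\Theta_j$ with an analytic manifold, of dimension $d_j$ say.*

(iii) *There are a perfect partition $(T_1,\dots,T_s)$ rooted at $U$, and a division of $\{1,\dots,s\}$ into non-empty groups $J_1,\dots,J_r$ with $1\in J_1$, such that (8) holds.*

*Conversely, every such partition and division gives a factorization with these dimensions. In particular, the largest order of a factorization of $\mathcal S(\mathcal G,\mathcal C)$ equals the largest number of blocks in a perfect partition rooted at $U$.*

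*Proof.* The converse follows by multiplying together the factors of proposition 1 within each group. For the direct part we may assume that $r\ge2$.

Choose a base point $\theta^0$ whose density is normal. By (3),

$$\log\Phi\{\ell(\theta)\}-\sum_j\log\Phi\{\ell(\theta_j,\theta^0_{-j})\}$$

is a polynomial in $y$. By lemma 1, at most one of the functions $\ell(\theta_j,\theta^0_{-j})$ is non-zero, and $\ell(\theta)$ is their sum. The $\theta_j$ vary independently, so a non-zero value can occur for only one index $j$. Call this index 1. Then $\ell$ is a function of $\theta_1$.

Restricting $\theta_1$ to the values for which $\ell=0$ gives a factorization of $\mathcal N(\mathcal G)$ with the same $\Theta_2,\dots,\Theta_r$. Its first component might at this stage have a single value. Lemma 2 and (3) prove (ii).

Merge the last $r-1$ components of this Gaussian factorization into one, and denote the corresponding objects by $\mathcal E_*$, $e_*$ and $\psi_*$. Fix any $\theta_1$, with skewing function $\ell$. Let $\nu$ be the canonical parameter of the normal density in the representation (2) of $f_{(\theta_1,\theta^0_{-1})}$.

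By (3), changing the other components multiplies this density by $\exp\{\langle u,b(y)\rangle-\psi_*(u)\}$, where $u$ ranges over $\mathcal E_*$. The result has skewing function $\ell$ and canonical parameter $\nu+u$. Comparing normalizing constants, we get

$$\log\Phi\{\tau_\ell(\nu+u)\}-\log\Phi\{\tau_\ell(\nu)\}=\psi_*(u)-\psi(\nu+u)+\psi(\nu). \tag{9}$$

By lemma 2(ii), any two points of $\mathcal E_*$ are joined by a semialgebraic analytic arc. Along such an arc, $\tau_\ell$ is semialgebraic. So is the derivative of the right side of (9), because $\nabla\psi$ is rational. If $\tau_\ell$ were not constant on the arc, differentiation of (9) would make $\Phi'/\Phi$ semialgebraic on an interval, which is impossible. Hence $\tau_\ell$ is constant on $\nu+\mathcal E_*$, and

$$\psi_*(u)=\psi(\nu+u)-\psi(\nu)\ge\langle u,\nabla\psi(\nu)\rangle,\qquad u\in\mathcal E_*,$$

where the inequality is the convexity of $\psi$. Lemma 2(i) now gives $e_*(\nu)=0$. Thus $\nu+\mathcal E_*$ is a level set of the first Gaussian component $e_1$.

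Keep $\ell$ fixed, and let $\theta_1$ run over all values with that skewing function. The sets $\nu+\mathcal E_*$ then cover $\mathcal D$. Therefore $\tau_\ell$ is a function of $e_1$, for every skewing function $\ell$ of the model.

Take $\eta\ne0$ supported in some $C\in\mathcal C$, and use (2) with $a=0$ and with $a=1$. It follows that $\eta^{\mathrm T}\Omega\eta$ and $\eta^{\mathrm T}\xi$ are functions of $e_1$. Hence so are $\Omega_{CC}$ and $\xi_C$. Since $e_1(\nu+u)=e_1(\nu)$ depends only on $\theta_1$, this proves (i).

It also shows that the Gaussian factorization has order $r$ and satisfies the hypothesis of proposition 5. That proposition gives (iii). ∎

When $\mathcal C=\{C\}$, part (i) says that one factor determines the whole marginal distribution of $Y_C$. In particular, the skew-normal factor of Capitanio *et al.* (2003) cannot be divided by any change of parameters.

The proposition determines the possible orders and dimensions; it does not list the factorizations themselves. They need not all come from partitions of the original variables. For instance, on a complete graph one can first apply any invertible linear transformation that leaves $Y_U$ unchanged. The proof also uses the freedom of $\tau$ and $\xi$, and we make no claim about submodels in which these are restricted.

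### 4.2. Decomposable and prime graphs

Write $r(\mathcal G,C)$ for the largest order of a factorization of $\mathcal S(\mathcal G,\{C\})$, where $C$ is non-empty and complete.

**Corollary 1**
*We have $r(\mathcal G,C)\le k-|C|+1$, with equality if and only if $\mathcal G$ is decomposable.*

*Proof.* The bound is clear from proposition 6. It is attained exactly when some perfect partition consists of $C$ followed by single vertices. Such a partition gives a perfect numbering of $V$, so $\mathcal G$ is decomposable.

Conversely, a decomposable graph that is not complete has two non-adjacent simplicial vertices (Lauritzen, 1996, ch. 2), and one of them lies outside $C$. If the graph is complete, every vertex is simplicial. In either case, unless $V=C$, we can place a simplicial vertex outside $C$ last, delete it, and use induction. ∎

Decomposability is thus unnecessary for the existence of a factorization, but it is exactly the condition for a factorization of order $k-|C|+1$.

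Recall that a graph is prime if no complete set, including the empty set, separates it.

**Corollary 2**
*Suppose that $\mathcal G$ is prime and not complete, and let $c$ be the largest size of a clique containing $C$. Then $r(\mathcal G,C)=c-|C|+2$.*

*Proof.* Take a perfect partition rooted at $C$ with $s\ge2$. We must have $S_s=V\setminus T_s$, since otherwise $S_s$ would be a complete separator. So the first $s-1$ blocks lie in a complete set containing $C$, and $s\le c-|C|+2$.

For equality, start with $C$, add the other vertices of a largest clique containing $C$ one at a time, and finish with all remaining vertices. ∎

For example, on a chordless cycle of length at least four, with $C$ an edge, no factorization has more than two factors, however long the cycle is.

Corollary 2 also shows that computing $r(\mathcal G,C)$ is NP-hard. Given a graph $\mathcal H$ that is not complete, add two non-adjacent vertices, each joined to every vertex of $\mathcal H$, and let $C$ consist of one of them. The new graph is prime, and $r(\mathcal G,C)$ exceeds the clique number of $\mathcal H$ by two. Computing the clique number is NP-hard (Karp, 1972).

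**Corollary 3**
*If the members of $\mathcal C$ cover $V$, then $\mathcal S(\mathcal G,\mathcal C)$ has no factorization of order greater than one. This applies to the family of all densities (1) that are Markov with respect to $\mathcal G$.*

*Proof.* The only partition rooted at $V$ has a single block. ∎

### 4.3. Parameter estimation

When the support of $\alpha$ is unknown, Capitanio *et al.* (2003) fit one model for each clique and select the best. Corollary 3 shows that this search cannot be replaced by a factorization of the full model. Proposition 1, however, extends the procedure to all graphs and simplifies the comparison.

For an independent sample, let $\lambda_N(\mathcal G)$ be the supremum of the log-likelihood over $\mathcal N(\mathcal G)$, and assume that it is finite. Let $\lambda_N(C)$ and $\lambda_{SN}(C)$ be the suprema for the unrestricted normal and extended skew-normal models of $Y_C$ alone.

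For every non-empty complete $C\ne V$, the partition $(C,V\setminus C)$ is perfect. Its second factor is the same in the Gaussian and the skew-normal models. The supremum of the log-likelihood over $\mathcal S(\mathcal G,\{C\})$ is therefore

$$\lambda_N(\mathcal G)+\lambda_{SN}(C)-\lambda_N(C),$$

and this formula holds trivially when $C=V$. The best clique is thus the one that maximizes $\lambda_{SN}(C)-\lambda_N(C)$, a quantity computed from the observations on $C$ only. One Gaussian fit of the whole graph then supplies the conditional factor, whichever clique is selected.

## Appendix

### Semialgebraic functions

A set is semialgebraic if it is described by finitely many polynomial equations and inequalities, and a function is semialgebraic if its graph is. We use three standard facts (Bochnak *et al.*, 1998, ch. 2).

1. Images of semialgebraic sets under semialgebraic maps are semialgebraic. So are algebraic combinations, compositions, inverses and derivatives of semialgebraic functions.
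2. A bounded semialgebraic function on $(0,\infty)$ has a limit at infinity.
3. A semialgebraic function $g$ on an interval satisfies an equation $R\{x,g(x)\}=0$, where $R$ is a non-zero polynomial.

Suppose that $g$ is positive and analytic on $\mathbb R$, and decreases faster than every power of $x$ as $x\to+\infty$. Then $g$ is not semialgebraic on any interval. Otherwise the equation in the third fact would hold on all of $\mathbb R$. After dividing by a power of $g$, we could assume that $R(x,0)$ is a non-zero polynomial. The equation would then make this polynomial tend to zero at infinity, which is impossible.

This applies to $e^{-x}$, and hence to the exponential function, and also to $\Phi'/\Phi$.

### Proof of lemma 1

Discard the terms with $c_i=0$, and suppose that some terms remain. Restrict to a line on which the functions $\ell_i(t)=a_it+b_i$ are distinct and non-constant. After reversing the line if necessary, some $a_i$ is positive. Put

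$$H_+=\prod_{a_i>0}\Phi(\ell_i)^{c_i},\qquad H_-=\prod_{a_i<0}\Phi(\ell_i)^{c_i}.$$

The function $\Phi$ is entire of order two. So $H_+$ and $H_-$ are meromorphic, and by hypothesis $H_+H_-$ is the exponential of a polynomial.

We have $\Phi(-z)\sim\Phi'(z)/z$ as $|z|\to\infty$, uniformly for $|\arg z|\le2\pi/3$ (Abramowitz & Stegun, 1964, formula 7.1.23). Hence $\Phi$ has only finitely many zeros in each half-plane $\operatorname{Re}z\le c$.

It follows that $H_+$ has finitely many zeros and poles in $\operatorname{Re}t\le0$, and that $H_-$ has finitely many in $\operatorname{Re}t\ge0$. Their product has none, so $H_+$ has finitely many in the whole plane. By Hadamard's factorization theorem, $H_+'/H_+$ is a rational function.

On the other hand, let $\ell_1$ be the function with positive slope that is smallest for large real $t$. Then

$$H_+'/H_+=\sum_{a_i>0}c_ia_i\frac{\Phi'(\ell_i)}{\Phi(\ell_i)}\sim c_1a_1\Phi'(\ell_1),\qquad t\to+\infty.$$

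The right side is non-zero and decreases faster than every power of $t$. No rational function behaves in this way. ∎
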